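\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Rank}{{\rm Rank}}
\newcommand{\Row}{{\rm Row}}

\title{A short proof of the computing capacity of MDS targets
over cyclic three-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a three-layer network with $s$ sources and $s$ middle nodes,
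in which middle node $i$ observes sources $i,\ldots,i+r-1$ modulo $s$ and
the sink computes the linear function given by a $k\times s$ MDS matrix.
Xu and Ge proved that the cut-set bound $\min\{r+k-1,s\}/k$ is achievable
when $r+k-1\ge s$, and that its integer part is achievable otherwise. We
give a short proof of a stronger statement: the bound itself is achieved
by a linear code for all $k,r\le s$, over the field of the MDS matrix.
The code splits each message among overlapping windows of sources and
assigns each window to $k$ middle nodes. Its verification consists of two
triangular-matrix arguments and one exchange of sums. It needs no case
distinction, transversal theorem, generic choice, or field extension.
Separately, we give short proofs of two further results of Xu and Ge:
the realization criterion for a prescribed row space, and the existence
of scalar codes over large enough fields when $r+k-1\le s$ is a multiple
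of $k$.
\end{abstract}

\begin{IEEEkeywords}
Network function computation, computing capacity, MDS matrix, cyclic
network, linearly separable computation.
\end{IEEEkeywords}

\section{Introduction}

A server that collects results from many workers often wants only a few
linear combinations of their data. When the workers hold overlapping
parts of the data, coding can turn this overlap into a saving in
communication. Network function computation measures the best possible
saving by the computing capacity, the number of function values delivered
per network use. Cut-set arguments bound this quantity from above
\cite{AFKZ,GYYL}, but matching codes are known only for particular
networks and functions.

Xu and Ge \cite{XuGe} studied the problem for a prescribed target matrix
$T\in\F_q^{k\times s}$ over a three-layer network. Their main capacity
theorem concerns maximum distance separable (MDS) targets and the cyclic
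network in which each of $s$ middle nodes observes $r$ consecutive
sources. It states \cite[Theorem~8]{XuGe} that the capacity $C$ satisfies
\begin{equation}\label{eq:XG}
 C\ge
 \begin{cases}
  s/k, & \text{if } r\ge s-k+1 \quad\text{(dense regime)},\\
  \lfloor (r+k-1)/k\rfloor, & \text{if } r\le s-k
  \quad\text{(sparse regime)}.
 \end{cases}
\end{equation}
The cut-set bound is $N/k$, where $N=\min\{r+k-1,s\}$. The capacity was
thus left open in the sparse regime when $k\nmid r+k-1$.

The difficult part of their proof is the sparse regime with
$k\mid r+k-1$. Parity-check directions are extracted from $T$ and lifted
to a tensor product. Rado's theorem and a product of determinants over an
extension field then select compatible representatives, which are
dualized to obtain a decoder \cite[Lemmas~1 and~6--8]{XuGe}. The dense
regime has a separate construction, and the remaining parameters are
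handled by discarding edges.

This paper replaces that argument by one construction. Within a window of
$N$ consecutive sources, $k$ middle nodes can deliver the window's
contribution to one function instance by sending one symbol each. We use
all $s$ cyclic windows at once. Every middle node then works for $k$
windows, while every source belongs to $N$ windows and can place one
symbol in each. A change of basis at the sources lets the sink combine
the window outputs into $N$ complete instances, so the rate is $N/k$.

Our contributions are the following.
\begin{enumerate}
\item We prove $C=N/k$ for every MDS target over the cyclic network, by a
linear code over $\F_q$ (Theorem~\ref{thm:main}). This gives a simpler
proof of \eqref{eq:XG} and closes the fractional gap listed as an open
problem in \cite[Section~VI]{XuGe}. The two lemmas that we use are known,
and we prove both in a few lines. The new step is their composition
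through overlapping windows.
\item We shorten the proofs of two other results of \cite{XuGe}: the rank
criterion for realizing a prescribed row space
(Theorem~\ref{thm:space}), and the existence of a capacity-achieving code
with one symbol per edge for cyclic MDS instances with $r+k-1=k\ell\le s$
and $q>k\ell$ (Theorem~\ref{thm:scalar}). These proofs use known
techniques and play no part in Theorem~\ref{thm:main}.
\end{enumerate}

Section~\ref{sec:prelim} describes the model and earlier work.
Section~\ref{sec:mds} contains the entire proof of the capacity theorem.
Section~\ref{sec:further} treats the two further results, and
Section~\ref{sec:conclusion} concludes.

\emph{Notations.}
We write $[a]=\{1,\ldots,a\}$ and $[a:b]=\{a,\ldots,b\}$. Indices of
sources, middle nodes and windows in a cyclic network are taken modulo
$s$, and $[a:b]_{\rm s}$ is the reduction of $[a:b]$ modulo $s$. The
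$j$-th column of $T$ is $\bt_j$. The symbols $\top$, $\otimes$ and $\Row$
stand for transpose, Kronecker product and row space.

\section{Model and Preliminaries}\label{sec:prelim}

\subsection{Three-layer networks and computing codes}

We use the model of \cite{XuGe}. The network $\cN_{s,m,\Sigma}$ has
sources $\sigma_1,\ldots,\sigma_s$, middle nodes $v_1,\ldots,v_m$ and a
sink. Node $v_i$ has an incoming edge from $\sigma_j$ for each $j$ in its
access set $\Sigma_i\subseteq[s]$, and one edge to the sink.

In an \emph{$(\ell,n)$ code}, source $\sigma_j$ holds a column vector
$\bx_j\in\F_q^\ell$. Every edge, including those leaving the sources,
carries at most $n$ symbols of $\F_q$, computed from the information at
its tail. For all messages, the sink must recover
\begin{equation}\label{eq:target}
 Y=\sum_{j=1}^s \bt_j\bx_j^\top\in\F_q^{k\times\ell},
\end{equation}
whose columns are the $\ell$ instances of the function $x\mapsto Tx$. The
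\emph{computing capacity} $C(\cN_{s,m,\Sigma},T)$ is the supremum of
$\ell/n$ over all codes. Restricting to $\F_q$-linear encoders and
decoders gives $C_{\rm lin}(\cN_{s,m,\Sigma},T)$.

The \emph{cyclic network with access size $r$}, where $1\le r\le s$, has
$m=s$ and $\Sigma_i=[i:i+r-1]_{\rm s}$. In this network, $\sigma_j$ is
observed by the middle nodes indexed by $\Gamma(j)=[j-r+1:j]_{\rm s}$.
A matrix with $k\ge1$ rows and at least $k$ columns is \emph{MDS} if any
$k$ of its columns are linearly independent.

\subsection{Related models and prior results}

\subsubsection{Cyclic linearly separable computation}
The cyclic network corresponds to linearly separable computation with $s$
datasets, $s$ workers and no stragglers. For $k=1$, rate $r$ is achieved
by the gradient codes of Ye and Abbe \cite{YeAbbe}. For random targets
over large fields, the bound $N/k$ appears in the work of Wan
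\emph{et al.} \cite{Wan}. Huang \emph{et al.} \cite{Huang} proposed an
interference-alignment scheme to meet it, which in the sparse regime has
the same block lengths as our code. They proved its decodability for some
parameters, checked others numerically, and conjectured it in general.
Our code is constructed differently, and we do not address that
conjecture.

More recently, Mathew and Krishnan \cite{MK} used nested cyclic codes to
handle arbitrary full-rank targets and stragglers. Without stragglers,
their scheme has integer rate $\ell$ at access size $k\ell$. The bound
\eqref{eq:XG} gives this rate for MDS targets already at access size
$k\ell-k+1$.

\subsubsection{The ingredients of our code}
Lemma~\ref{lem:good} and its proof by insertion are due to Hollmann and
Tolhuizen \cite[Section~3]{HT}. Splitting the messages with these vectors
amounts to a straggler-free gradient code in the sense of \cite{YeAbbe},
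with windows in the place of workers. Lemma~\ref{lem:band} is the
familiar banded generator matrix of an MDS code; see, e.g., \cite{KSK}.
Xu and Ge apply it to the whole matrix $T$ in the dense regime.
Namboodiri \emph{et al.} \cite{NPME} also let $k$ servers handle a group
of $r+k-1$ columns. In their scheme the groups are disjoint and the data
assignment is part of the design.

\section{MDS Targets over Cyclic Networks}\label{sec:mds}

We first state the result. We then prove two lemmas, illustrate their use
on a small network, and give the general proof.

\subsection{The capacity theorem}

\begin{thm}\label{thm:main}
Let $T\in\F_q^{k\times s}$ be MDS, let $\cN_{s,s,\Sigma}$ be the cyclic
network with access size $r\in[s]$, and put $N=\min\{r+k-1,s\}$. Then
there is an $\F_q$-linear $(N,k)$ code, and
\[
 C(\cN_{s,s,\Sigma},T)=C_{\rm lin}(\cN_{s,s,\Sigma},T)=\frac{N}{k}.
\]
In particular, \eqref{eq:XG} holds.
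\end{thm}

\subsection{Two lemmas}

Call a cyclic sequence of vectors in $\F_q^N$ \emph{good} if any $N$
consecutive terms form a basis.

\begin{lem}\label{lem:good}
For all $s\ge N\ge1$, there is a good sequence $\bw_1,\ldots,\bw_s$ in
$\F_q^N$.
\end{lem}

\begin{IEEEproof}
For $s=N$, take a basis. Given a good sequence of length $s$, we insert
one more vector between $\bw_0=\bw_s$ and $\bw_1$. For $a\in[N]$, let
$f_a$ be the linear form that vanishes on $\bw_{a-N+1},\ldots,\bw_{a-1}$
and has $f_a(\bw_a)=1$. The matrix $(f_a(\bw_b))_{a,b\in[N]}$ is
triangular with unit diagonal, so some vector $\bw$ satisfies
$f_a(\bw)=1$ for all $a$. Insert this $\bw$. Any $N$ consecutive terms
that include it consist of $\bw$ and $\bw_{a-N+1},\ldots,\bw_{a-1}$ for
some $a\in[N]$, and they are independent because $f_a(\bw)\ne0$. Any
other $N$ consecutive terms were consecutive before the insertion.
\end{IEEEproof}

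\begin{lem}\label{lem:band}
If $M\in\F_q^{k\times N}$ is MDS, there is an invertible
$G\in\F_q^{k\times k}$ such that, for each $a\in[k]$, row $a$ of $GM$ is
zero outside the columns $[a:a+N-k]$.
\end{lem}

\begin{IEEEproof}
Exactly $k-1$ columns of $M$ lie outside $[a:a+N-k]$. Let row $a$ of $G$
be a nonzero vector $\bg_a$ that annihilates them. Together with column
$a$ they form a basis, so $\bg_a$ does not annihilate column $a$. The
first $k$ columns of $GM$ therefore form a triangular matrix with nonzero
diagonal, and $G$ is invertible.
\end{IEEEproof}

\subsection{The window code}

\begin{example}
Let $s=4$, $k=r=2$ and $q=3$, so that $N=3$, and let
\[
 T=\begin{bmatrix}1&0&1&1\\0&1&1&2\end{bmatrix}.
\]
Take the unit vectors of $\F_3^3$ as $\bw_1,\bw_2,\bw_3$, and let
$\bw_4=(1,1,1)^\top$. Window $p$ consists of sources $p,p+1,p+2$. Each
source expands its message in the vectors of its three windows; for
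instance, $\bx_1=z_{3,1}\bw_3+z_{4,1}\bw_4+z_{1,1}\bw_1$. The middle
nodes send the following symbols.
\[
\begin{array}{c|c|c|c}
 p&\text{sources}&v_p\text{ sends}&v_{p+1}\text{ sends}\\ \hline
 1&1,2,3&z_{1,1}+2z_{1,2}&z_{1,2}+z_{1,3}\\
 2&2,3,4&z_{2,2}+2z_{2,3}&z_{2,3}+z_{2,4}\\
 3&3,4,1&z_{3,3}+2z_{3,4}&2z_{3,4}+z_{3,1}\\
 4&4,1,2&z_{4,4}+z_{4,1}&z_{4,1}+z_{4,2}
\end{array}
\]
The two symbols in row $p$ determine $\sum_j z_{p,j}\bt_j$. Multiplying
this vector by $\bw_p^\top$ and summing over $p$ gives $Y$. Each middle
node sends two symbols for three instances. The rate is $3/2$, whereas
\eqref{eq:XG} gives $1$.
\end{example}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Note that $k\le N\le s$ and $N-k+1\le r$. For $p\in[s]$, \emph{window
$p$} is the ordered list of sources $p,p+1,\ldots,p+N-1$. Let
$M_p=[\bt_p\ \cdots\ \bt_{p+N-1}]$, and let $G_p$ be the matrix given by
Lemma~\ref{lem:band} for $M_p$. Fix $\bw_1,\ldots,\bw_s$ as in
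Lemma~\ref{lem:good}.

\emph{Encoding.}
Source $j$ lies in the windows $j-N+1,\ldots,j$, whose vectors $\bw_p$
form a basis. It expands its message $\bx_j\in\F_q^N$ as
\begin{equation}\label{eq:split}
 \bx_j=\sum_{p=j-N+1}^{j}z_{p,j}\bw_p .
\end{equation}
Put $\bz_p=(z_{p,p},\ldots,z_{p,p+N-1})^\top$. By Lemma~\ref{lem:band},
entry $a$ of $G_pM_p\bz_p$ involves only the $N-k+1\le r$ consecutive
sources starting at $p+a-1$. Node $v_{p+a-1}$ observes all of these
sources. It receives $z_{p,j}$ from each such source $j$ and sends that
entry to the sink. A node $v_i$ does this for the $k$ windows
$p\in[i-k+1:i]_{\rm s}$, so each edge entering or leaving $v_i$ carries
at most $k$ symbols.

\emph{Decoding.}
For every $p$, the sink receives $G_pM_p\bz_p$ and inverts $G_p$. It then
computes
\[
 \sum_{p=1}^{s}(M_p\bz_p)\bw_p^\top
 =\sum_{p=1}^{s}\sum_{j=p}^{p+N-1}z_{p,j}\bt_j\bw_p^\top
 =\sum_{j=1}^{s}\bt_j\Bigl(\sum_{p=j-N+1}^{j}z_{p,j}\bw_p\Bigr)^{\!\top}
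 =Y,
\]
where the last equality is \eqref{eq:split}. All operations are
$\F_q$-linear, so this is a linear $(N,k)$ code.

\emph{Converse.}
This is the usual cut-set argument. In any $(\ell,n)$ code, set
$\bx_j=\mathbf 0$ for $j>k$. Since $\bt_1,\ldots,\bt_k$ are independent,
$Y$ still takes $q^{k\ell}$ values. Only the $N$ middle nodes indexed by
$[2-r:k]_{\rm s}$ observe one of the first $k$ sources, so the input of
the sink takes at most $q^{Nn}$ values. Hence $\ell/n\le N/k$.
\end{IEEEproof}

\begin{rmk}\label{rmk:gcd}
If $g$ divides $k$, $N$ and $s$, it is enough to use the windows $p$ with
$g\mid p$, together with a good sequence of length $s/g$ in $\F_q^{N/g}$.
Each source lies in $N/g$ consecutive such windows, and each middle node
works for $k/g$ of them. The same proof then gives a linear $(N/g,k/g)$
code over $\F_q$.
\end{rmk}

\section{Prescribed Row Spaces and Scalar Codes}\label{sec:further}

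The proof of the capacity theorem is complete. This section gives short
proofs of two other statements from \cite{XuGe}. Both use the following
standard fact, which follows from the univariate root bound by induction
on the number of variables.
\begin{quote}
(P) A nonzero polynomial over $\F_q$ of degree less than $q$ in each
variable is nonzero at some point with coordinates in $\F_q$.
\end{quote}

\subsection{Realization of a prescribed row space}

Let $\Sigma$ be arbitrary. Stack the $s\ell$ source symbols, instance by
instance, into a vector $\bx_S$, so that the entries of $Y$ are those of
$(I_\ell\otimes T)\bx_S$. For a space $\sW\subseteq\F_q^{s\ell}$ of row
vectors, let $\sL_i$ consist of the vectors of $\sW$ that involve only
sources in $\Sigma_i$, and put $\rho(B)=\dim\sum_{i\in B}\sL_i$. A
\emph{realization of $\sW$ with load $n$} is a matrix $E$ with
$\Row(E)=\sW$, made of $m$ blocks $E_i$ of $n$ rows each, such that
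$\Row(E_i)\subseteq\sL_i$.

If $\sW\supseteq\Row(I_\ell\otimes T)$, a realization yields a linear
$(\ell,n)$ code. Indeed, each source in $\Sigma_i$ sends its contribution
to $E_i\bx_S$, node $v_i$ forwards the sum, and $Y$ is a linear function
of $E\bx_S$.

\begin{thm}[{\cite[Theorem~4]{XuGe}}]\label{thm:space}
The space $\sW$ has a realization with load $n$ if and only if
\begin{equation}\label{eq:rank}
 \rho(B)+(m-|B|)n\ge\dim\sW\qquad\text{for all }B\subseteq[m].
\end{equation}
\end{thm}

This is a linear case of the transversal theorems of Rado and Perfect
\cite{Rado,Perfect}. The proof in \cite{XuGe} goes through an induction
on tight sets and an enlargement of the ambient space. We instead read
the relevant set $B$ off a matrix of indeterminates, a method that goes
back to Edmonds \cite{Edmonds}; see also Lov\'asz \cite{Lovasz}.

\begin{IEEEproof}
In a realization, the blocks in $B$ span at most $\rho(B)$ dimensions and
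the other blocks have $(m-|B|)n$ rows. This proves necessity.

Assume \eqref{eq:rank}. Let each row of block $i$ of $E$ be
$\sum_b\xi_b\bu_b$, where $(\bu_b)$ is a basis of $\sL_i$ and the $\xi_b$
are indeterminates used in no other row. We work over the field of
rational functions in all these indeterminates. Let $R$ index the rows
that have a nonzero coefficient in some linear relation among the rows of
$E$, let $E_R$ be the matrix of these rows, and let $B$ be the set of
blocks that meet $R$. Since every relation is supported on $R$,
\[
 \Rank(E)=\Rank(E_R)+mn-|R|\ge\Rank(E_R)+(m-|B|)n .
\]
For $i\in B$, choose a row $\sum_b\xi_b\bu_b$ of $E_R$ in block $i$. It
lies in the span of the other rows of $E_R$. That span is defined by
linear equations whose coefficients do not involve the $\xi_b$ of the
chosen row. Comparing coefficients of $\xi_b$ shows that every $\bu_b$
satisfies these equations. Thus $\Row(E_R)$ contains $\sL_i$ for every
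$i\in B$, and $\Rank(E_R)\ge\rho(B)$.

By \eqref{eq:rank}, $E$ has a nonzero minor of order $\dim\sW$. This
minor has degree at most one in each indeterminate, so by (P) it stays
nonzero under some substitution from $\F_q$. The resulting matrix is a
realization of $\sW$.
\end{IEEEproof}

\subsection{Scalar codes in the divisible case}

When $N=k\ell$, the code of Theorem~\ref{thm:main} has rate $\ell$ and
uses up to $k$ symbols per edge. If also $k\mid s$,
Remark~\ref{rmk:gcd} reduces this to one symbol. For general $s$, Xu and
Ge obtain one symbol per edge over a large enough field. The proof below
is a condensed form of their parity-check argument, with a direct
substitution in place of Rado's theorem.

\begin{thm}[{cf.\ \cite[Theorem~9]{XuGe}}]\label{thm:scalar}
Let $T\in\F_q^{k\times s}$ be MDS. If $r+k-1=k\ell\le s$ and $q>k\ell$,
then the cyclic network with access size $r$ has an $\F_q$-linear
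$(\ell,1)$ code.
\end{thm}

\begin{IEEEproof}
For a good sequence $(\bu_i)$ in $\F_q^d$, let $\bu_i^*$ be the vector
that is orthogonal to $\bu_{i-d+1},\ldots,\bu_{i-1}$ and has inner
product $1$ with $\bu_i$. The triangular matrix in the proof of
Lemma~\ref{lem:good}, started at any index, shows that $(\bu_i^*)$ is
good. In particular, $(\bt_i^*)$ is good.

Put $N=k\ell$ and $\bh_i=\ba_i\otimes\bt_i^*\in\F_q^N$, with
$\ba_1,\ldots,\ba_s\in\F_q^\ell$ to be chosen. The determinant of $N$
consecutive $\bh_i$ is a nonzero polynomial in the entries of the
$\ba_i$. To see this, cut the $N$ indices into $\ell$ runs of length $k$
and let $\ba_i$ be the $b$-th unit vector on the $b$-th run. The product
of the $s$ determinants has degree at most $N<q$ in each variable, so by
(P) we can make $(\bh_i)$ good.

Put $\bd_i=\bh_{i+N}^*$, which is orthogonal to
$\bh_{i+1},\ldots,\bh_{i+N-1}$. The orthogonal complement of
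$\bh_{j+1},\ldots,\bh_{j+k-1}$ has dimension $r$. It contains
$\bx_j\otimes\bt_j$ and the $r$ independent vectors $\bd_i$ with
$i\in\Gamma(j)$. Hence
$\bx_j\otimes\bt_j=\sum_{i\in\Gamma(j)}c_{i,j}\bd_i$, with each $c_{i,j}$
linear in $\bx_j$. Source $j$ sends $c_{i,j}$ to $v_i$, which forwards
$y_i=\sum_{j\in\Sigma_i}c_{i,j}$. The sink computes
$\sum_i y_i\bd_i=\sum_j\bx_j\otimes\bt_j$, whose entries are those
of $Y$.
\end{IEEEproof}

For smaller $q$, Theorem~\ref{thm:scalar} applies over $\F_{q^t}$
whenever $q^t>k\ell$. Expanding all symbols in a basis over $\F_q$ then
gives the linear $(t\ell,t)$ code stated in \cite{XuGe}.

\section{Conclusion}\label{sec:conclusion}

For every MDS target, the cyclic three-layer network has computing
capacity $\min\{r+k-1,s\}/k$, and a linear code over the original field
attains it. In that code, the numerator counts the windows containing a
source and the denominator counts the windows served by a middle node.

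Our proof uses the MDS property inside each window and requires every
middle node to respond. It would be interesting to know whether
overlapping windows also give optimal codes for other targets or in the
presence of stragglers. We also do not know the shortest block length
that achieves capacity over a given field.

\begin{thebibliography}{99}

\bibitem{AFKZ}
R.~Appuswamy, M.~Franceschetti, N.~Karamchandani, and K.~Zeger,
``Network coding for computing: Cut-set bounds,''
\emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp.~1015--1030, 2011.

\bibitem{Edmonds}
J.~Edmonds, ``Systems of distinct representatives and linear algebra,''
\emph{J. Res. Nat. Bur. Standards}, vol.~71B, no.~4, pp.~241--245, 1967.

\bibitem{GYYL}
X.~Guang, R.~W. Yeung, S.~Yang, and C.~Li,
``Improved upper bound on the network function computing capacity,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, pp.~3790--3811, 2019.

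\bibitem{HT}
H.~D.~L. Hollmann and L.~M.~G.~M. Tolhuizen,
``Optimal codes for correcting a single (wrap-around) burst of
erasures,'' arXiv:0712.2182, 2007.

\bibitem{Huang}
W.~Huang, K.~Wan, H.~Sun, M.~Ji, R.~C. Qiu, and G.~Caire,
``Fundamental limits of distributed linearly separable computation under
cyclic assignment,'' arXiv:2305.05143, 2023.

\bibitem{KSK}
M.~N. Krishnan, D.~Shukla, and P.~V. Kumar,
``Low field-size, rate-optimal streaming codes for channels with burst
and random erasures,'' arXiv:1903.06210, 2019.

\bibitem{Lovasz}
L.~Lov\'asz, ``Singular spaces of matrices and their application in
combinatorics,'' \emph{Bol. Soc. Brasil. Mat.}, vol.~20, pp.~87--99,
1989.

\bibitem{MK}
A.~Mathew and M.~N. Krishnan,
``Deterministic distributed linearly separable computation via nested
cyclic codes,'' arXiv:2610.18184, 2026.

\bibitem{NPME}
K.~K.~K. Namboodiri, E.~Peter, D.~Malak, and P.~Elia,
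``Fundamental limits of multi-user distributed computing of linearly
separable functions,'' arXiv:2601.10603, 2026.

\bibitem{Perfect}
H.~Perfect, ``A generalization of Rado's theorem on independent
transversals,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~66, 1969.

\bibitem{Rado}
R.~Rado, ``A theorem on independence relations,''
\emph{Quart. J. Math.}, vol.~13, pp.~83--89, 1942.

\bibitem{Wan}
K.~Wan, H.~Sun, M.~Ji, and G.~Caire,
``On the tradeoff between computation and communication costs for
distributed linearly separable computation,'' arXiv:2010.01633, 2020.

\bibitem{XuGe}
M.~Xu and G.~Ge, ``Linear network codes for vector-linear network
function computation over three-layer networks,'' arXiv:2608.01566, 2026.

\bibitem{YeAbbe}
M.~Ye and E.~Abbe, ``Communication-computation efficient gradient
coding,'' in \emph{Proc. Int. Conf. Machine Learning}, 2018,
arXiv:1802.03475.

\end{thebibliography}

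\end{document}
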